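\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\V}[1]{\boldsymbol{#1}}
\newcommand{\pr}{\textnormal{pr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Partially Specified Blockmodels: A Trichotomy for Community Detection with Arbitrary Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A blockmodel is often credible for some parts of a network and not for others. We study models in which each block is specified exactly, specified up to an interval, or not specified at all, and an adversary chooses the links within these limits. Every such model with a fixed number of classes and degree scale $d\to\infty$ is shown to be of one of three types, which can be read off from the intervals. The optimal misclassification rate is $\exp\{-(D+o(1))d\}$ with an explicit $D$ in the first type, of order $(\log d)/d$ in the second, and of order one in the third. A polynomial-time algorithm attains the exponent and the exact recovery threshold in the first type, and the rate $d^{-1/2}$ in the second. Since the adversary can imitate the true communities, the output is a list of labelings. Its minimal length is determined exactly, as a function of the intervals and the nodal covariates. In all three types, link probabilities can be estimated without a list on all but a fraction $O(d^{-1/2})$ of the pairs, and this rate cannot be improved in general.
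\end{abstract}

\section{Introduction}

The stochastic blockmodel \citep{Holland} prescribes a link probability for every pair of classes. In applications some of these prescriptions are much less believable than others. \citet{ZPD} searched for autism-related pathways in a gene network that also contains background genes of no interest. They modeled relevance to the disease by a logistic regression and left the links within the background unspecified. They then adapted the pseudo-likelihood of \citet{AAA} by deleting the column of link counts affected by that block. The method performed well in simulations, but their consistency theorem concerns a fully specified model with two classes.

Their proposal raises a general question. How much of a blockmodel can be left unspecified, and at what price? We answer it for every pattern of unspecified blocks. Each block carries an interval of link rates. A single point gives an ordinary random block, $[0,\infty]$ gives an arbitrary block, and other intervals allow an adversary to add or delete links within limits. No bound is placed on the share of the network that the adversary controls.

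The answer is a trichotomy. If every two classes have disjoint intervals toward some class, the error is exponentially small. The optimal exponent is obtained by deleting columns, with a different set of columns for each pair of classes. If some two classes differ only through their internal rates, consistent recovery remains possible, but the rate drops to $(\log d)/d$. In all remaining cases it is impossible. The main difficulty is computational. The unspecified blocks may be far denser than the others and may contain many decoys, so the spectrum of the network gives no starting point. Moreover, a few misclassified nodes can corrupt the link counts of all the others, so local refinement as in \citet{Gao} fails. We replace both steps by semidefinite programs.

Without an adversary, the exact recovery threshold of the general blockmodel is due to \citet{AS}, and the minimax exponent for assortative models to \citet{ZZ}. For the monotone adversary of \citet{FK}, sharp results for planted partitions include \citet{PW} and \citet{FC}. Outlier nodes were introduced by \citet{CL}. \citet{LM} and \citet{Ding} attain the optimal exponent up to an additive term proportional to the fraction of outliers, and \citet{Hopkins} approach the optimal accuracy at bounded degree when few edges are corrupted. \citet{CSV} and \citet{SCV} recover one community from an arbitrary background by means of a list, with error polynomially small in $d$. Each of these works treats a particular pattern, often with a finer dependence on the number and sizes of the classes than we seek. We know of no earlier classification of all patterns. Patterns with unspecified entries appear in the worst-case partition problems of \citet{Feder}.

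Several of our tools are borrowed. Spectral constraints on an unknown submatrix are used by \citet{LM} and \citet{Ding}. Spreading a relaxation over all solutions by a concave objective is a device from list decoding \citep{KKK,RY,BKS}. Our tests use least favorable pairs in the sense of \citet{Huber}, and our final step is modeled on linear programming decoding \citep{Feldman}. Overlaying solutions on the rows and columns of a grid follows \citet{Steinhardt}.

\section{Methods}

There are $n$ nodes and $K\ge2$ classes, with any background counted as a class. Each pair of classes has an interval $I_{kl}=I_{lk}=[Q^-_{kl},Q^+_{kl}]$, where $0\le Q^-_{kl}<\infty$ and $Q^-_{kl}\le Q^+_{kl}\le\infty$. Put $P^\pm_{kl}=dQ^\pm_{kl}/n$. We assume $d\to\infty$ and $d/n\to0$, and all other parameters are fixed. The covariates $X$ and the adjacency matrix $A$ arise as follows.
\begin{enumerate}
\item The pairs $(\V x_i,c_i)$ are independent and identically distributed. The covariate vector $\V x_i$ has fixed dimension, $\pr(c_i=k\mid\V x_i)=\pi_k(\V x_i)$, and $\pi_k=E\pi_k(\V x_i)>0$.
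\item Independent uniform variables $U_{ij}=U_{ji}$ on $(0,1)$ define two graphs without loops, $A^\pm_{ij}=1(U_{ij}\le P^\pm_{c_ic_j})$.
\item An adversary, who sees all of these variables and may randomize, chooses any graph $A$ with $A^-\le A\le A^+$.
\end{enumerate}
An estimator knows the model, observes $(A,X)$, and returns a list $\mathcal L$ of labelings. Its error is
\[
M_n=\min_{\V e\in\mathcal L}\frac1n\sum_{i=1}^n1(e_i\ne c_i).
\]
The usual minimum over permutations corresponds to listing the permuted labelings. ``With high probability'' means with probability tending to one, uniformly over adversaries. The constants $C$ and $c_0>0$ do not depend on $n$ and may change from line to line. Let $\bar q\ge1$ bound the finite endpoints of the intervals, and let $\Delta>0$ be a lower bound on the gaps between distinct finite endpoints.

Two classes $k\ne l$ are called
\begin{itemize}
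\item \emph{separated} if $I_{km}\cap I_{lm}=\emptyset$ for some $m$;
\item \emph{weakly separated} if they are not separated, but $I_{kk}\cap I_{ll}=\emptyset$;
\item \emph{confounded} otherwise.
\end{itemize}
The model is of \emph{type I} if all pairs are separated, of \emph{type III} if some pair is confounded, and of \emph{type II} otherwise.

If $I_{km}$ and $I_{lm}$ are disjoint, let $q_{klm}$ be the point of $I_{km}$ nearest to $I_{lm}$. If they meet, let $q_{klm}=q_{lkm}$ be their smallest common point. Define
\begin{equation}\label{div}
D_{kl}=\sup_{0<s<1}\sum_{m=1}^K\pi_m\bigl\{sq_{klm}+(1-s)q_{lkm}-q_{klm}^{s}q_{lkm}^{1-s}\bigr\}.
\end{equation}
A column in which the two intervals meet contributes nothing. Let $D>0$ be the minimum of $D_{kl}$ over separated pairs, with $D=1$ if there are none.

The length of the list depends on how many labelings can explain one network. A \emph{coupling of order $L$} is a random vector $(\V x,c^1,\dots,c^L)$ such that, for all $a\ne b$,
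\begin{enumerate}
\item[(i)] $(\V x,c^a)$ has the law of $(\V x_1,c_1)$;
\item[(ii)] $\pr(c^a\ne c^b)>0$;
\item[(iii)] $I_{km}\cap I_{k'm'}\ne\emptyset$ whenever $(k,k')$ and $(m,m')$ are in the support of $(c^a,c^b)$.
\end{enumerate}
Let $L^*\ge1$ be the largest order of a coupling.

\section{Estimating Procedures}

Fix $\gamma\in(0,D)$ and put $t=n\exp\{-(D-\gamma)d\}$ and $\lambda=C_1d^{1/2}$, with $C_1$ from Lemma \ref{conc}. We treat semidefinite programs as solved exactly. Solving them to accuracy $n^{-C}$, which takes polynomial time, does not affect our bounds.

The first algorithm estimates a rate for each pair of nodes. It relaxes the search for a rectangle on which $A$ contains a random graph of density $p$. In the intended solution, $g_{ij}$ is the indicator of the rectangle and $h_{ij}=(A^-_{ij}-p)g_{ij}$.

\medskip\noindent\textbf{Algorithm 1:} (Estimation of link rates)
\begin{itemize}
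\item Relaxation. For each $p\in\{P^-_{km}\}$, let $\mathcal W_p$ be the set of $n\times n$ arrays $w$ for which there are a unit vector $v_0$ and vectors $g_{ij},h_{ij}$ satisfying, for all indices,
\begin{gather}
\norm{g_{ij}}^2=\ip{g_{ij}}{v_0}=w_{ij},\qquad \ip{g_{ij}}{g_{i'j'}}=\ip{g_{ij'}}{g_{i'j}}\ge0,\label{R1}\\
\ip{h_{ij}}{g_{i'j'}}\le(A_{ij}-p)\ip{g_{ij}}{g_{i'j'}},\label{R2}\\
\sum_{i,j,i',j'}y_{ij'}y_{i'j}\ip{h_{ij}}{h_{i'j'}}\le\lambda^2\sum_{i,j}y_{ij}^2w_{ij}\quad\text{for every real array }y.\label{R3}
\end{gather}
These are linear and semidefinite constraints on a Gram matrix, so $\mathcal W_p$ is a convex subset of $[0,1]^{n\times n}$.
\item Covering. Put $\tau_1=d^{-1/2}$ and $\tau_2=d^{-1/4}$. Over $\mathcal W_p$, let $\hat w^p$ maximize $\sum_{i,j}\min(w_{ij},\tau_1)$ and let $\tilde w^p$ maximize $\sum_i\min(w_{ii},\tau_2)$.
\item Output. With $\max\emptyset=0$, return
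\[
\hat Q_{ij}=\frac nd\max\{p:\hat w^p_{ij}\ge\tau_1/2\},\qquad \hat R_i=\frac nd\max\{p:\tilde w^p_{ii}\ge\tau_2/2\}.
\]
\end{itemize}

The other two algorithms are for types I and II. They use $\eta=d^{-1/5}$ and the constant $\epsilon>0$ from Lemma \ref{decode}.

\medskip\noindent\textbf{Algorithm 2:} (Initial labelings)
\begin{itemize}
\item Proposal. For each $K$-tuple of nodes $(j_1,\dots,j_K)$, form a labeling $\V e$ as follows. Let $e_i$ be a class $k$ such that $\hat R_i\in I_{kk}$ and $\hat Q_{ij_m}\in I_{km}$ for all $m$. If there is none, let $e_i=1$.
\item Screening. Keep $\V e$ if
\begin{equation}\label{screen}
\#\{(i,j):\hat Q_{ij}\notin I_{e_ie_j}\}\le\eta n^2,\quad
\max_k\sup_{\V u}\Bigl|\sum_{i:\V x_i\le\V u}\{1(e_i=k)-\pi_k(\V x_i)\}\Bigr|\le\eta n,
\end{equation}
where $\V x_i\le\V u$ is meant coordinatewise.
\item Output. Return a maximal family of kept labelings, any two of which differ at more than $\epsilon n$ nodes.
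\end{itemize}

For the last algorithm we assume that all $Q^+_{km}>0$. This is arranged by widening each interval $\{0\}$ to $[0,q_0]$ with a small $q_0<\Delta$. The widening only strengthens the adversary. It preserves which intervals meet, and hence the type and $L^*$. By \eqref{div}, it lowers $D$ by an amount that vanishes as $q_0\to0$. For separated $k,l$, define
\[
\theta_{klm}=\log(q_{klm}/q_{lkm}),\qquad \mu_{kl}=\sum_m\pi_m(q_{klm}-q_{lkm}),
\]
with $\theta_{klm}=0$ when $I_{km}$ and $I_{lm}$ meet. Both quantities are finite and change sign when $k$ and $l$ are exchanged.

The algorithm finds the fractional labeling nearest to $\V e$ that passes the pseudo-likelihood ratio tests with these weights. An extra label $0$ lets it discard a few nodes. Below, $\circ$ denotes the entrywise product, $\le$ between matrices is entrywise, and $\preceq$ is the semidefinite order.

\medskip\noindent\textbf{Algorithm 3:} (Decoding from an initial labeling $\V e$)
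\begin{itemize}
\item Variables. For $0\le k,m\le K$, take numbers $z_{ik}\ge0$ and $n\times n$ matrices $Z^{km}\ge0$ with
\begin{equation}\label{S1}
\sum_kz_{ik}=1,\qquad\sum_mZ^{km}_{ij}=z_{ik},\qquad\sum_kZ^{km}_{ij}=z_{jm},\qquad\sum_iz_{i0}\le t.
\end{equation}
Write $\V z_k=(z_{1k},\dots,z_{nk})^T$ and $\Lambda_k=\mathrm{diag}(\V z_k)$.
\item Random blocks. For $k,m\ge1$, take matrices $0\le Y^{km}\le A\circ Z^{km}$ with
\begin{equation}\label{S2}
\begin{pmatrix}\lambda\Lambda_k&Y^{km}-P^-_{km}Z^{km}\\(Y^{km}-P^-_{km}Z^{km})^T&\lambda\Lambda_m\end{pmatrix}\succeq0.
\end{equation}
\item Tests. For each node $i$ and each ordered separated pair $(k,l)$, require
\begin{equation}\label{S3}
\sum_{m:\theta_{klm}>0}\theta_{klm}\sum_jY^{km}_{ij}+\sum_{m:\theta_{klm}<0}\theta_{klm}\sum_jA_{ij}Z^{km}_{ij}-d\mu_{kl}z_{ik}\ge\frac{\gamma d}2z_{ik}-\sigma_{ikl},
\end{equation}
where the slacks $\sigma_{ikl}\ge0$ have total at most $t$.
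\item Diagonal blocks. For $k\ge1$, require $Z^{kk}$ to be symmetric with diagonal $\V z_k$ and $Z^{kk}\succeq\V z_k\V z_k^T$. If $Q^+_{kk}<\infty$, also take a symmetric matrix $W^k\ge A\circ Z^{kk}$ with
\begin{equation}\label{S4}
W^k-P^+_{kk}Z^{kk}\preceq\lambda\Lambda_k.
\end{equation}
\item Output. Maximize $\sum_iz_{ie_i}$ and return $\hat c_i=\arg\max_{1\le k\le K}z_{ik}$.
\end{itemize}
Our estimator applies Algorithm 3 to each labeling returned by Algorithm 2. It runs in polynomial time.

\section{Asymptotic Properties}

\begin{thm}[Main result]\label{main}
Let $\gamma>0$.
\begin{enumerate}
\item[(a)] In type I, a polynomial-time estimator returns, with high probability, at most $L^*$ labelings with $M_n\le\exp\{-(D-\gamma)d\}$.
\item[(b)] In type II, there is an estimator that returns, with high probability, at most $L^*$ labelings with $M_n\le C(\log d)/d$. The same holds for a polynomial-time estimator with $M_n\le Cd^{-1/2}$.
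\item[(c)] Suppose that $\pi_k(\V x)\ge\kappa>0$ for all $k$ and $\V x$. There is an adversary against which every estimator with a list of bounded length has, with probability tending to one,
\[
M_n\ge\begin{cases}\exp\{-(D+\gamma)d\}&\text{in type I, provided }(D+\gamma)d\le\log n,\\ c_0(\log d)/d&\text{in type II},\\ c_0&\text{in type III}.\end{cases}
\]
\end{enumerate}
\end{thm}

The condition in (c) prevents the covariates from revealing the labels by themselves. Under it, exact recovery in type I is possible if $\liminf Dd/\log n>1$ and impossible if $\limsup Dd/\log n<1$. In type II it is impossible for every $d=o(n)$. The next theorem shows that the list cannot be shortened.

\begin{thm}\label{list}
In types I and II, $L^*\le(\pi_1\cdots\pi_K)^{-1}$. For every estimator with fewer than $L^*$ labelings, some adversary makes $\pr(M_n\ge c_0)\ge1/L^*-o(1)$.
\end{thm}

Link rates can be estimated without a list, even in type III.

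\begin{thm}\label{pairs}
In every model, with high probability, Algorithm 1 gives $\hat Q_{ij}\in I_{c_ic_j}$ for all but $Cn^2d^{-1/2}$ pairs.

Conversely, let $a>b\ge0$, $0<\alpha<1$ and $d\le n/\log^2n$. Consider the model without covariates in which $K=3$, $\pi_1=\pi_2$, $\pi_3=\alpha$, $I_{11}=I_{22}=\{a\}$, $I_{12}=\{b\}$ and $I_{3m}=[0,\infty]$ for all $m$. For every estimator $\hat Q$ and all large $n$, some adversary makes $\hat Q_{ij}\notin I_{c_ic_j}$ for at least $c_0n^2d^{-1/2}$ pairs, with probability at least $c_0$.
\end{thm}

The upper bounds rest on four lemmas. The first describes the random graphs, and the others analyze the three algorithms in turn. Write $J$ for an all-ones matrix and $\norm\cdot$ for the spectral norm.

\begin{lemma}\label{conc}
There is a constant $C_1$ such that, with high probability, some set $G_0$ of at most $t$ nodes has the following properties, where $G_k=\{i\notin G_0:c_i=k\}$.
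\begin{enumerate}
\item[(a)] For $k,m\ge1$, $\norm{A^-_{G_k\times G_m}-P^-_{km}J}\le\lambda$. If $Q^+_{km}<\infty$, also $\norm{A^+_{G_k\times G_m}-P^+_{km}J}\le\lambda$.
\item[(b)] Suppose all $Q^+_{km}>0$. Put $b^\pm_{im}=\sum_{j\in G_m}A^\pm_{ij}$ and
\[
T_{ikl}=\sum_{m:\theta_{klm}>0}\theta_{klm}b^-_{im}+\sum_{m:\theta_{klm}<0}\theta_{klm}b^+_{im}-d\mu_{kl}.
\]
The numbers $\sigma^*_{ikl}=(\gamma d/2-T_{ikl})_+$, summed over ordered separated pairs $(k,l)$ and over $i\in G_k$, total at most $t$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{rates}
On the event in Lemma \ref{conc}(a), $\hat Q_{ij}\in I_{c_ic_j}$ for all but $Cn^2d^{-1/2}$ pairs, and $\hat R_i\in I_{c_ic_i}$ for all but $Cnd^{-1/4}$ nodes.
\end{lemma}

\begin{lemma}\label{init}
In types I and II, for any fixed $\epsilon>0$, with high probability Algorithm 2 returns at most $L^*$ labelings, one of which has at most $2\epsilon n$ errors.
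\end{lemma}

\begin{lemma}\label{decode}
There is $\epsilon>0$ such that the following holds on the event in Lemma \ref{conc}, for large $n$. If $\V e$ has at most $2\epsilon n$ errors, the output of Algorithm 3 has at most $Ct$ errors in type I, and at most $Cnd^{-1/2}$ errors in type II.
\end{lemma}

All proofs are in the appendix.

\section{Examples}

\emph{Fully specified and monotone models.} When all intervals are points, \eqref{div} is the divergence of \citet{AS}. When $I_{kk}=[Q_{kk},\infty]$ and $I_{kl}=[0,Q_{kl}]$ with $Q_{kl}<\min(Q_{kk},Q_{ll})$, only columns $k$ and $l$ contribute. This gives the monotone divergence proposed by \citet{PW}.

\emph{An unspecified background.} The robust model of \citet{ZPD} has $I_{KK}=[0,\infty]$, and all other intervals are points. Column $K$ then drops out of $D_{kK}$. Deleting it therefore costs nothing when a community is compared with the background. It does lower the exponent between two communities that attach to the background at different rates.

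Now take $K=2$, $I_{11}=\{a\}$, $I_{12}=\{b\}$ with $a\ne b$, and $\pi_1(\V x)=e^{\V x\V\beta}/(1+e^{\V x\V\beta})$. For any two coordinates of a coupling, (i) and (ii) put $(1,2)$ in the support, and then (iii) excludes $(1,1)$. So the events on which the coordinates equal $1$ are disjoint. Conversely, any disjoint events with conditional probability $\pi_1(\V x)$ define a coupling. Hence $L^*=\lfloor1/\operatorname{ess\,sup}\pi_1(\V x)\rfloor$. A single answer suffices exactly when $\pr(\V x\V\beta>0)>0$, however large the background is.

\emph{Arbitrary links between communities.} Let the $I_{kk}$ be distinct points and let all other intervals be $[0,\infty]$. This model is of type II with $L^*=1$. The communities are recoverable, at the optimal rate $(\log d)/d$.

\emph{Outlier nodes.} The model in Theorem \ref{pairs} has outliers in the sense of \citet{CL} and is of type III. A labeling that misclassifies $r$ inliers, up to exchanging classes 1 and 2, yields an estimate $\hat Q$ with at most $2rn$ errors. Thus any fixed fraction of outliers forces an error of order at least $d^{-1/2}$ on the inliers themselves.

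\section{Discussion}

The price of leaving blocks unspecified is determined by which intervals meet. In type I it consists of some deleted columns and a list of length $L^*$, and computation imposes no further loss in the exponent.

In type II we have not closed the gap between $(\log d)/d$ and the polynomial-time rate $d^{-1/2}$. Our lower bound hides a sparser subgraph in an Erd\H os--R\'enyi graph, and spectral methods stop finding such subgraphs at size $nd^{-1/2}$. By analogy with the evidence of \citet{SW} for planted dense subgraphs, we expect the gap to be real, but we do not prove this.

Our procedures take the intervals, $d$ and the functions $\pi_k(\cdot)$ as given, although uncertainty about a rate can be absorbed into its interval. Their running time is polynomial only for fixed $K$ and covariate dimension, and they are not intended for routine use. Adaptive and faster versions, and the case of bounded $d$, remain open.

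\appendix
\section{Proof of Lemma \ref{conc}}

Let $H_{ij}=1(U_{ij}\le\bar qd/n)$. This graph contains $A^-$ and every block of $A^+$ with $Q^+_{km}<\infty$. Put $C_0=2\bar q+D$, and let $G_0$ be the set of nodes whose degree in $H$ exceeds $C_0d$. The degree $\xi$ of a node satisfies $Ee^{\xi}\le e^{2\bar qd}$. Also $\xi\le C_0d\,e^{\xi-C_0d}$ when $\xi>C_0d\ge1$. Therefore
\begin{equation}\label{heavy}
\pr(\xi>C_0d)\le e^{-Dd},\qquad E\{\xi1(\xi>C_0d)\}\le C_0d\,e^{-Dd}.
\end{equation}
By Markov's inequality, with high probability $|G_0|\le t=o(n/d)$.

We use Theorem 1.1 of \citet{LLV}. Let $B$ be the adjacency matrix of a graph with independent edges, and let $d_*=n\max_{ij}EB_{ij}$. With probability at least $1-1/n$, the following holds for every set of at most $10n/d_*$ nodes. If edges at these nodes are deleted, leaving a graph $B'$ of maximal degree $d'$, then $\norm{B'-EB}\le C(d_*^{1/2}+d'^{1/2})$.

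Condition on $\V c$. Apply this result to $A^-$, and to $A^+$ with its unbounded blocks removed, deleting all edges at $G_0$. Passing to a submatrix does not increase the norm, and the zero diagonal changes it by at most one. This proves (a).

For (b), let $T^\circ_{ikl}$ be defined like $T_{ikl}$, but with all nodes of class $m$ in place of $G_m$. If $\theta_{klm}>0$ then $q_{klm}=Q^-_{km}$, and if $\theta_{klm}<0$ then $q_{klm}=Q^+_{km}$. So each count in $T^\circ_{ikl}$ is taken from a graph with rate $q_{klm}$. The supremum in \eqref{div} is attained at some $s\in(0,1)$, since the function is continuous on $[0,1]$ and vanishes at both ends. For this $s$,
\begin{align*}
E\{e^{-(1-s)T^\circ_{ikl}}\mid c_i=k\}
&=e^{(1-s)d\mu_{kl}}\Bigl\{1+\frac dn\sum_m\pi_m(q_{klm}^sq_{lkm}^{1-s}-q_{klm})\Bigr\}^{n-1}\\
&\le e^{-dD_{kl}+o(1)}.
\end{align*}
Since $y_+\le e^{(1-s)y}/(1-s)$, the sum of the terms $(\gamma d/2-T^\circ_{ikl})_+$ has expectation $O\{ne^{-(D-\gamma/2)d}\}=o(t)$. Replacing $T^\circ$ by $T$ changes this sum by at most $C$ times the total $H$-degree of $G_0$. That has expectation $o(t)$ by \eqref{heavy}. Markov's inequality gives (b). \qed

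\section{Proof of Lemma \ref{rates}}

For matrices $N$ and $y$ of the same shape, with $\norm\cdot_F$ the Frobenius norm,
\begin{equation}\label{trace}
\sum_{i,j,i',j'}N_{ij}N_{i'j'}y_{ij'}y_{i'j}=\mathrm{tr}\{(Ny^T)^2\}\le\norm N^2\norm y_F^2.
\end{equation}

\emph{True rectangles are feasible.} Let $p=P^-_{km}$. Take the scalars $v_0=1$, $g_{ij}=1(i\in G_k,j\in G_m)$ and $h_{ij}=(A^-_{ij}-p)g_{ij}$. Then \eqref{R1} is clear, and \eqref{R2} follows from $A^-\le A$. Constraint \eqref{R3} follows from \eqref{trace} and Lemma \ref{conc}(a). So $\mathcal W_p$ contains the indicator of $G_k\times G_m$.

\emph{Sparser rectangles receive little weight.} Let $q=P^+_{km}<p$ and $w\in\mathcal W_p$. With all sums over $G_k\times G_m$, put
\[
S=\sum w_{ij},\qquad g=\sum g_{ij},\qquad h=\sum h_{ij},\qquad f=\sum(A^+_{ij}-q)g_{ij}.
\]
Since $\ip{g_{ij}}g\ge0$ and $A\le A^+$, \eqref{R2} gives
\[
\ip hg\le\ip fg-(p-q)\norm g^2.
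\]
Taking $y$ to be the indicator of $G_k\times G_m$ in \eqref{R3} gives $\norm h^2\le\lambda^2S$. With $N=A^+_{G_k\times G_m}-qJ$, \eqref{R1} gives $\norm f^2=\sum N_{ij}N_{i'j'}\ip{g_{ij'}}{g_{i'j}}$. Applying \eqref{trace} to each coordinate of the vectors $g_{ij}$ shows that $\norm f^2\le\lambda^2S$. Hence $(p-q)\norm g\le2\lambda S^{1/2}$. As $\norm g\ge\ip g{v_0}=S$ and $p-q\ge\Delta d/n$,
\begin{equation}\label{excl}
S\le4\lambda^2/(p-q)^2\le Cn^2/d.
\end{equation}
When $k=m$ we also have
\begin{equation}\label{excl2}
\Bigl(\sum_{i\in G_k}w_{ii}\Bigr)^2\le\sum_{i,j\in G_k}\ip{g_{ii}}{g_{jj}}=\sum_{i,j\in G_k}\ip{g_{ij}}{g_{ji}}\le S\le Cn^2/d.
\end{equation}

\emph{Every feasible rectangle is nearly covered.} Let $\hat w$ maximize $\sum_{\omega\in\Omega}\min(w_\omega,\tau)$ over $\mathcal W_p$, for an index set $\Omega$. Given $w\in\mathcal W_p$, let $\nu$ count the $\omega\in\Omega$ with $w_\omega=1$ and $\hat w_\omega<\tau/2$. Replace $\hat w$ by $(1-\tau)\hat w+\tau w$. These $\nu$ terms each increase by at least $\tau/2$, and no term decreases by more than $\tau^2$. By optimality,
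\begin{equation}\label{cover}
\nu\le2\tau|\Omega|.
\end{equation}

Now consider the pairs in $G_k\times G_m$. If $\hat Q_{ij}<Q^-_{km}$, then $\hat w^p_{ij}<\tau_1/2$ for $p=P^-_{km}$. By \eqref{cover} this happens at most $2\tau_1n^2$ times. If $\hat Q_{ij}>Q^+_{km}$, then $\hat w^p_{ij}\ge\tau_1/2$ for some $p>P^+_{km}$. By \eqref{excl} this happens at most $Cn^2/(\tau_1d)$ times. At most $2tn$ pairs meet $G_0$, and the first claim follows. In the same way, \eqref{cover} and \eqref{excl2} bound the number of errors of $\hat R$ by $C\{\tau_2n+n/(\tau_2d^{1/2})\}+t$. \qed

\section{Proof of Lemma \ref{init}}

With high probability each class $m$ has at least $\pi_mn/2$ nodes. By Lemma \ref{rates} and averaging, it contains a node $j_m$ such that $\hat Q_{ij_m}\in I_{c_im}$ for all but $Cnd^{-1/2}$ nodes $i$. For this tuple, the class $c_i$ meets the requirements of the proposal step for all but $Cnd^{-1/4}$ nodes. Any other class meeting them at such a node would be confounded with $c_i$. So the proposed labeling has $O(nd^{-1/4})=o(\eta n)$ errors.

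This labeling satisfies the first condition of \eqref{screen} by Lemma \ref{rates}. Orthants form a Vapnik--Chervonenkis class, so for $\V e=\V c$ the second statistic in \eqref{screen} is $O_p(n^{1/2})=o_p(\eta n)$. Hence the labeling is kept. By maximality, some returned labeling is within $\epsilon n$ of it.

For the same reason, with high probability,
\begin{equation}\label{GC}
\max_k\sup_{\V u}\Bigl|\frac1n\sum_{i:\V x_i\le\V u}\pi_k(\V x_i)-\pr(\V x_1\le\V u,c_1=k)\Bigr|\le\eta.
\end{equation}
Put $L=L^*+1$, which is finite by Appendix \ref{app:list}. Suppose that, for infinitely many $n$, some data satisfy \eqref{GC} and yield $L$ returned labelings $\V e^1,\dots,\V e^L$. Consider the empirical law of $(\V x_i,e^1_i,\dots,e^L_i)$. By \eqref{screen} and \eqref{GC}, each marginal $(\V x,e^a)$ converges weakly to the law of $(\V x_1,c_1)$. The sequence is therefore tight, and a subsequential limit satisfies (i). The limit satisfies (ii) because the labelings are $\epsilon n$ apart.

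If (iii) failed for $a$ and $b$, then $I_{e^a_ie^a_j}$ and $I_{e^b_ie^b_j}$ would be disjoint for at least $c_0n^2$ pairs. For each such pair, $\hat Q_{ij}$ misses one of the two intervals. This contradicts \eqref{screen}, since $\eta\to0$. The limit is thus a coupling of order $L^*+1$, which is impossible. \qed

\section{Proof of Lemma \ref{decode}}\label{app:decode}

Put $c^*_i=k$ for $i\in G_k$, $0\le k\le K$. By Lemma \ref{conc}, the point
\[
z_{ik}=1(c^*_i=k),\quad Z^{km}=\V z_k\V z_m^T,\quad Y^{km}=A^-\circ Z^{km},\quad W^k=A^+\circ Z^{kk}
\]
is feasible, with slacks $\sigma^*_{ikl}$ for $i\in G_k$ and zero otherwise. We call it the true point. From now on, let $z$ be any feasible point whose objective is at least that of the true point. Put
\[
r_i=1-z_{ic_i^*},\qquad r=\sum_ir_i,\qquad\mathcal E=\{i:e_i\ne c_i^*\},\qquad r_{\mathcal E}=\sum_{i\in\mathcal E}r_i.
\]
Then $|\mathcal E|\le3\epsilon n$, and we take $3\epsilon\le1$. The true point has objective $n-|\mathcal E|$. Since $z_{ie_i}\le r_i$ on $\mathcal E$, the objective at $z$ is at most $n-|\mathcal E|-(r-r_{\mathcal E})+r_{\mathcal E}$. Therefore
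\begin{equation}\label{cone}
r\le2r_{\mathcal E}.
\end{equation}
For distinct $k,l\ge1$, put $F=\mathcal E\cap G_l$ and $a_{kl}=\sum_{i\in F}z_{ik}\le r$. The terms of $r_{\mathcal E}$ that involve label $0$ total at most $2t$, so
\begin{equation}\label{split}
r_{\mathcal E}\le2t+\sum_{k\ne l}a_{kl}.
\end{equation}

\emph{Separated pairs.} Write $\theta_m=\theta_{klm}$. For $i\in F$ we have $T_{ilk}\ge\gamma d/2-\sigma^*_{ilk}$. Multiply this by $z_{ik}$ and add \eqref{S3}. The terms in $\mu_{kl}$ cancel, and we obtain
\begin{equation}\label{add}
\begin{split}
\gamma dz_{ik}-\sigma_{ikl}-\sigma^*_{ilk}\le{}&\sum_{m:\theta_m>0}\theta_m\Bigl(\sum_jY^{km}_{ij}-z_{ik}b^+_{im}\Bigr)\\
&+\sum_{m:\theta_m<0}|\theta_m|\Bigl(z_{ik}b^-_{im}-\sum_jA_{ij}Z^{km}_{ij}\Bigr).
\end{split}
\end{equation}
Since $Y^{km}_{ij}\le A^+_{ij}z_{ik}$, the first bracket is at most $\sum_{j\notin G_m}Y^{km}_{ij}$. Note that $\sum_{j\notin G_m}z_{jm}\le r$. By \eqref{S2} and $Z^{km}_{ij}\le z_{jm}$,
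\[
\sum_{i\in F}\sum_{j\notin G_m}Y^{km}_{ij}\le P^-_{km}|F|r+\lambda(a_{kl}r)^{1/2}\le(3\epsilon\bar qd+\lambda)r.
\]
Since $A\ge A^-$, the second bracket is at most $\sum_{j\in G_m}A^-_{ij}(z_{ik}-Z^{km}_{ij})$. For $i\in F$ and $j\in G_m$, \eqref{S1} gives
\[
z_{ik}-Z^{km}_{ij}=\sum_{m'\ne m}Z^{km'}_{ij}\le\min(r_i,r_j)\le(r_ir_j)^{1/2}.
\]
By Lemma \ref{conc}(a) and the Cauchy--Schwarz inequality,
\[
\sum_{i\in F}\sum_{j\in G_m}A^-_{ij}(r_ir_j)^{1/2}\le P^-_{lm}(|F|r)^{1/2}(nr)^{1/2}+\lambda r\le\{(3\epsilon)^{1/2}\bar qd+\lambda\}r.
\]
Let $\bar\theta$ be the largest $|\theta_{klm}|$. Summing \eqref{add} over $F$ gives
\[
\gamma da_{kl}\le2t+K\bar\theta\{(3\epsilon)^{1/2}\bar qd+\lambda\}r.
\]
Choose $\epsilon$ so that $K\bar\theta\bar q(3\epsilon)^{1/2}\le\gamma/(8K^2)$. As $\lambda=o(d)$, for large $n$ we have
\begin{equation}\label{sep}
a_{kl}\le t+r/(4K^2).
\end{equation}

\emph{Weakly separated pairs.} Let $\Sigma(B)$ denote the sum of the entries of $B$ over $F\times F$, and put $Z=Z^{kk}$. The submatrix $Z_{F\times F}$ is positive semidefinite with trace $a_{kl}$, and $\Sigma(Z)\ge a_{kl}^2$. By Lemma \ref{conc}(a),
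\[
|\Sigma(A^\pm\circ Z)-P^\pm_{ll}\Sigma(Z)|\le\lambda a_{kl}
\]
whenever $P^\pm_{ll}$ is finite. If $Q^-_{kk}>Q^+_{ll}$, then \eqref{S2} gives
\[
P^-_{kk}\Sigma(Z)-\lambda a_{kl}\le\Sigma(Y^{kk})\le\Sigma(A^+\circ Z)\le P^+_{ll}\Sigma(Z)+\lambda a_{kl}.
\]
If $Q^+_{kk}<Q^-_{ll}$, then \eqref{S4} gives
\[
P^-_{ll}\Sigma(Z)-\lambda a_{kl}\le\Sigma(A^-\circ Z)\le\Sigma(W^k)\le P^+_{kk}\Sigma(Z)+\lambda a_{kl}.
\]
In both cases $(\Delta d/n)a_{kl}^2\le2\lambda a_{kl}$, so $a_{kl}\le Cnd^{-1/2}$.

Let $a^*$ be the largest $a_{kl}$ over weakly separated pairs, with $a^*=0$ in type I. Combining \eqref{cone}, \eqref{split} and \eqref{sep} gives $r\le C(t+a^*)$. A node outside $G_0$ with $r_i<1/2$ is classified correctly. Hence
\begin{equation}\label{final}
\#\{i:\hat c_i\ne c_i\}\le t+2r\le C(t+a^*).
\end{equation}
Since $t=o(n/d)$, this proves both claims. \qed

\section{Proof of Theorem \ref{main}}

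\emph{Upper bounds.} For (a), we may assume $\gamma<D$. Widen the intervals $\{0\}$ so that $D$ falls by at most $\gamma/3$, and apply Lemmas \ref{init} and \ref{decode} with $\gamma/3$ in place of $\gamma$. The same lemmas give the polynomial-time claim in (b).

For the other claim in (b), modify Algorithm 3 by requiring $z_{ik}\in\{0,1\}$ and adding the following constraint. For each $k\ge1$, every set of at least $C_2n(\log d)/d$ nodes labeled $k$ must have edge density within $\Delta d/(3n)$ of $[P^-_{kk},P^+_{kk}]$.

The true point satisfies this constraint with high probability. Indeed, consider a set of $f\ge C_2n(\log d)/d$ nodes of class $k$. By Bernstein's inequality for $A^-$ and $A^+$, it violates the constraint with probability at most
\[
2\exp(-c_0f^2d/n)\le2\exp(-c_0C_2f\log d).
\]
There are at most $(en/f)^f\le(ed)^f$ such sets, so a union bound applies for large $C_2$.

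Appendix \ref{app:decode} therefore applies to the modified program. For weakly separated $k$ and $l$, no density is within $\Delta d/(3n)$ of both $[P^-_{kk},P^+_{kk}]$ and $[P^-_{ll},P^+_{ll}]$. So fewer than $C_2n(\log d)/d$ nodes of $G_l$ are labeled $k$. Now \eqref{final} gives (b).

\medskip\emph{Lower bounds.} Let $L$ bound the length of the list. We say that the adversary uses rate $q\in I_{c_ic_j}$ for a pair if it sets $A_{ij}=1(U_{ij}\le dq/n)$. Pairs not mentioned below get rate $Q^-_{c_ic_j}$.

Fix classes $k\ne l$. Because $\pi_k(\V x),\pi_l(\V x)\ge\kappa$, the labels can be generated as follows. Independently of $X$, each node is a \emph{coin node} with probability $2\kappa$, and then its label is uniform on $\{k,l\}$. Otherwise its label is drawn from the remaining conditional law. The adversary may know the coin nodes, since it can sample them given $(X,\V c)$.

We use the following consequence of Hoeffding's inequality. If $\nu$ labels are independent and uniform on $\{k,l\}$ given the data and any extra information, then
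\begin{equation}\label{coins}
\pr(nM_n<\nu/4)\le Le^{-\nu/8}.
\end{equation}

\emph{Type III.} Let $k,l$ be confounded. The intervals $I_{kk},I_{kl},I_{ll}$ meet pairwise, so they have a common point. Use this rate for all pairs within classes $k$ and $l$. Use rate $q_{klm}$ between these two classes and each other class $m$. The graph then carries no information on the labels of the coin nodes. There are at least $\kappa n$ of these with high probability, and \eqref{coins} applies.

\emph{Type II.} Let $k,l$ be weakly separated, with $I_{kk}$ above $I_{ll}$. Write $q_m=q_{klm}\in I_{km}\cap I_{lm}$, so that $q_k>q_l$. Put $f=\lfloor n(\log d)/(6q_kd)\rfloor$, which tends to infinity and is $o(n)$. The adversary picks a uniformly random set $T$ of $f$ coin nodes of class $l$. Let $N$ consist of $T$ and the coin nodes of class $k$. With high probability $T$ exists and $|N|\ge\kappa n/2$.

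Use rate $q_m$ between $N$ and each node of class $m$ outside $N$. Use rate $q_l$ within $T$, and rate $q_k$ for all other pairs within $N$. All these rates are admissible. Reveal $N$ and the labels outside it. By symmetry $T$ is then a uniform $f$-subset of $N$, and only the graph on $N$ depends on $T$.

Given $T$, the likelihood ratio of that graph with respect to the Erd\H os--R\'enyi law with rate $q_k$ is at most
\[
(1-q_kd/n)^{-f^2/2}\le\exp(q_kf^2d/n)\le d^{f/6}.
\]
A labeling with fewer than $f/2$ errors gives label $l$ to a set $\hat T\subset N$ with $|\hat T|\le2f$ and $|\hat T\cap T|\ge f/2$. Under the Erd\H os--R\'enyi law, $T$ is independent of $\hat T$. This event then has probability at most $2^f(2f/|N|)^{f/2}\le d^{-f/3}$ for large $n$. Thus $\pr(nM_n<f/2)\le Ld^{-f/6}+o(1)\to0$.

\emph{Type I.} Let $D_{kl}=D$, and write $q_m=q_{klm}$ and $q'_m=q_{lkm}$. Let $V_1$ consist of the first $\lfloor n/d\rfloor$ nodes. Let $N$ be the set of coin nodes in $V_1$ that have no $H$-neighbor in $V_1$, with $H$ as in Appendix A. These events have probability bounded below and covariances $O(d/n)$. So $|N|\ge c_0n/d$ with high probability, by Chebyshev's inequality.

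Between $i\in N$ and a node of class $m$ outside $V_1$, use rate $q_m$ if $c_i=k$ and rate $q'_m$ if $c_i=l$. Nodes of $N$ have no links within $V_1$. Reveal $N$ and the labels outside it. The nodes of $N$ are then independent, with uniform labels, and the row of each has a product Bernoulli law $\nu_k$ or $\nu_l$. We claim that, with high probability,
\begin{equation}\label{overlap}
\rho=\sum_{\omega}\min\{\nu_k(\omega),\nu_l(\omega)\}\ge\exp\{-(D+o(1))d\}.
\end{equation}

Put $y_m(s)=q_m^sq_m'^{\,1-s}$ if $q_mq_m'>0$, and $y_m(s)=0$ otherwise. Let $s$ maximize
\[
\varphi(s)=\sum_m\pi_m\{sq_m+(1-s)q_m'-y_m(s)\}
\]
over $[0,1]$, so that $\varphi(s)=D$. Let $\tilde\nu$ be the law of a row with rates $y_m=y_m(s)$. With high probability class $m$ has $\{\pi_m+o(1)\}n$ nodes outside $V_1$. With $\tilde\nu$-probability tending to one, a row then has $\{\pi_my_m+o(1)\}d$ links to class $m$, and none if $y_m=0$. For such rows, with $0\log(0/q)=0$,
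\[
\frac1d\log\frac{\tilde\nu}{\nu_k}=\sum_m\pi_m\Bigl(y_m\log\frac{y_m}{q_m}-y_m+q_m\Bigr)+o(1)=\varphi(s)+(1-s)\varphi'(s)+o(1).
\]
Similarly, $d^{-1}\log(\tilde\nu/\nu_l)=\varphi(s)-s\varphi'(s)+o(1)$. At the maximizer, $(1-s)\varphi'(s)\le0\le s\varphi'(s)$. Both expressions are therefore at most $D+o(1)$. Summing over these rows proves \eqref{overlap}.

Write $\nu_k$ and $\nu_l$ as mixtures that share a component of weight $\rho$, and reveal which rows were drawn from it. The labels of those nodes remain independent and uniform. Their number is binomial with mean $|N|\rho\ge n\exp\{-(D+o(1))d\}$. This mean is of larger order than $n\exp\{-(D+\gamma)d\}\ge1$, so \eqref{coins} completes the proof. \qed

\section{Proof of Theorem \ref{list}}\label{app:list}

Take a coupling of order $L$ and two coordinates $a\ne b$. The support of $(c^a,c^b)$ contains some $(k,l)$ with $k\ne l$. If it also contained $(m,m)$ for every $m$, then (iii) would make $k$ and $l$ confounded. So $\pr(c^a=c^b=m)=0$ for some $m$.

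Draw $K$ independent copies of the coupling. Let $B_a$ be the event that, for every $m$, the $m$th copy has $c^a=m$. These $L$ events are almost surely disjoint, and each has probability $\pi_1\cdots\pi_K$. This bounds $L^*$.

Now draw $n$ independent copies $(\V x_i,c_i^1,\dots,c_i^{L^*})$ of a coupling of order $L^*$. Link $i$ and $j$ with rate $\max_aQ^-_{c^a_ic^a_j}$. By (iii), this rate lies in $I_{c^a_ic^a_j}$ for every $a$. Hence each $(X,\V c^a,A)$ is an instance of the model, in which the adversary samples the other coordinates from their conditional law.

By (ii), with high probability any two of the $\V c^a$ differ at more than $2c_0n$ nodes. A list of fewer than $L^*$ labelings then has error at least $c_0$ for one of them. Averaging over $a$ gives the result. \qed

\section{Proof of Theorem \ref{pairs}}

The upper bound is part of Lemma \ref{rates}. For the lower bound, we construct one graph with about $d^{1/2}$ valid explanations.

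Take an $N\times N$ grid with $N=\lceil\{2(a-b)d\}^{1/2}\rceil$, and call its $2N$ rows and columns \emph{lines}. Put $\phi=\alpha(1+1/N)/(2-\alpha)$. For large $n$, $\phi\ge\alpha/2$ and $\phi$ is bounded away from one.

Independently, each node receives a uniform side $\zeta_i\in\{1,2\}$. With probability $\alpha/2$ it is \emph{special} and is placed in a uniform cell of the grid. Otherwise it is \emph{ordinary}, and for each line $h$ it is independently \emph{flagged} with probability $\phi$.

Each line $h$ defines a labeling $\V c^h$. An ordinary node has label $3$ if it is flagged for $h$, and label $\zeta_i$ otherwise. A special node off $h$ has label $3$. A special node on $h$ has label $\zeta_i$ if $h$ is a row, and $3-\zeta_i$ if $h$ is a column. The probability of label $3$ is $(1-\alpha/2)\phi+(\alpha/2)(1-1/N)=\alpha$. So each $\V c^h$ has the required law.

Since $d\le n/\log^2n$, with high probability every cell holds at most $\alpha n/N^2$ nodes. If this fails, instance $h$ is completed by drawing a blockmodel from $\V c^h$. Otherwise all instances share the following graph.

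Two ordinary nodes, or two special nodes, are linked with rate $a$ if their sides agree and rate $b$ otherwise. Now fix an ordinary node $j$ and the cell in row $h$ and column $h'$. Let $\nu_1$ be the law of the links from $j$ to this cell under the same rule. Let $\nu_2$ be their law when the sides in the cell are reversed. The total variation distance between the two is at most $(\alpha n/N^2)(a-b)d/n\le\phi$. We can therefore write
\[
\nu_1=(1-\phi)\nu_0+\phi\nu_1',\qquad\nu_2=(1-\phi)\nu_0+\phi\nu_2'
\]
with probability laws $\nu_0,\nu_1',\nu_2'$. Draw these links from $\nu_0$ if $j$ is flagged for neither $h$ nor $h'$. Draw them from $\nu_1'$ if it is flagged for $h'$ only, and from $\nu_2'$ if it is flagged for $h$ only. If it is flagged for both, put no links. All draws are independent given the sides, cells and flags.

Fix a row $h$, and condition on the sides, the cells and the flags for $h$. If $j$ is not flagged for $h$, its links to different cells of $h$ depend on different column flags. They are therefore independent, each with its law $\nu_1$. Thus the links among nodes with labels 1 and 2 under $\V c^h$ follow the specified blockmodel. The same holds for a column, with $\nu_2$ in place of $\nu_1$, because reversing the sides of two special nodes preserves their rate. All other links touch class 3, and the adversary can draw them from their conditional law. So every $(\V c^h,A)$ is an instance of the model.

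Consider the pairs $(i,j)$ in which $i$ is special, in row $h$ and column $h'$, and $j$ is ordinary and flagged for neither line. By the law of large numbers there are at least $c_1n^2$ such pairs with high probability, for a constant $c_1>0$. For each of them, one of $\V c^h$ and $\V c^{h'}$ prescribes rate $a$ and the other rate $b$. Charge the pair to a line for which $\hat Q_{ij}$ is wrong.

A line holds at most $n/N$ special nodes, so it is charged at most $n^2/N$ times. It follows that at least $c_1N/2$ of the $2N$ lines are charged at least $c_1n^2/(4N)$ times each. By averaging, some fixed line is charged this often with probability at least $c_1/4-o(1)$. Since $N=O(d^{1/2})$, the proof is complete. \qed

\end{document}
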